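# Conditional time–distortion lower bounds for metrics on rigid clouds of unordered points

Claude

*Autonomous unpublished manuscript*

## Abstract

A complete isometry invariant of $m$ unordered rational points in $\mathbb R^n$ is computable in a time whose exponent does not depend on $n$. We prove, under complexity hypotheses, that this speed is lost when the invariant must be bi-Lipschitz with small distortion. Assume that 3-SAT with $M$ clauses needs time $2^{M^{1-o(1)}}$. Then a metric of distortion $O(n^\gamma)$ on rigid clouds is computable in time $2^{\mathrm{poly}(n)}m^{O(n^\alpha)}$ only if $\alpha+\gamma\ge1$. The same bound holds for approximating the Nested Bottleneck Metric, so its known exponent $2n+O(1)$ is optimal up to a factor $n^{o(1)}$ among algorithms of this form. For every constant distortion, both tasks are also W[1]-hard with respect to the dimension.

## 1. Importance of the dimension for bi-continuous invariants of clouds

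A *cloud* is a finite set of unordered points in $\mathbb R^n$. Measured clouds are noisy, so a useful invariant should tell how far two clouds are from being related by rigid motion.

The paper (Anonymous, n.d.), called the *NDP paper* below, turns this demand into a list of conditions. It introduces the Nested Distributed Projection (NDP) and the Nested Bottleneck Metric (NBM), which meet the conditions in the plane. In a fixed dimension $n$, its Theorem E.9 computes NBM in time $O(m^{2n-1/2}\log^n m)$ by comparing all sequences of $n-1$ base points. We ask whether a better algorithm, or an entirely different invariant, can avoid this growing exponent.

**Problem 1.1.** *Let $I$ be an invariant of $m$-point clouds in $\mathbb R^n$ under rigid motion, with a metric $d$ on its values. How small can $\lambda\mu$ and $\tau$ simultaneously be in the conditions below?*

***(a) Lipschitz continuity**: moving all points by at most $\varepsilon$ changes $I$ by at most $\lambda\varepsilon$.*

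***(b) Point matching**: some rigid motion matches $A$ with $B$ bijectively within distance $\mu\, d(I(A),I(B))$.*

***(c) Time**: the value $d(I(A),I(B))$ is computable from $A,B$ in time $O(m^\tau)$.*

These are conditions (c,e) and a part of (f) from Problem 1.1 of the NDP paper. The product $\lambda\mu$ is the *distortion*. We make no assumption on the form of $I$.

Each lower bound uses one of three hypotheses.

- The *Satisfiability Hypothesis* SH (Stearns & Hunt, 1990): for no $\varepsilon>0$ is 3-SAT with $M$ clauses decidable in time $2^{O(M^{1-\varepsilon})}$.
- FPT $\ne$ W[1]: a $k$-clique in an $N$-vertex graph cannot be detected in time $f(k)N^{O(1)}$ for any computable $f$.
- The *Clique Hypothesis* CH: there is $a>0$ such that, for all large $k$, a $k$-clique cannot be detected in time $O(N^{ak})$.

We do not assume the Exponential Time Hypothesis (ETH), since a refutation of even its counting version has been announced (arXiv:2612.34699). Molter (2026) discusses SH and FPT $\ne$ W[1] as alternative premises.

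**Contributions.** Under SH, Theorem 5.3 proves the trade-off $\alpha+\gamma\ge1$ from the abstract. Theorem 5.4 proves W[1]-hardness for every constant approximation factor $C$. Under CH, it also gives the exponent $\Omega(n^{1/3}/(C\log^{1/3}C))$ in each fixed dimension. Both theorems apply to NBM and to the bottleneck and Hausdorff distances under rigid motion. Corollary 5.5 transfers them to Problem 1.1. The appendices contain all proofs.

## 2. Past work on the complexity of comparing clouds

**Exact congruence** is fixed-parameter tractable in the dimension (Evdokimov & Ponomarenko, 1997). For rational clouds, Arvind & Rattan (2016) compute a canonical form under isometry in time $n^{O(n)}$ times a fixed polynomial in the input size. Hence completeness alone does not force a growing exponent.

**Geometric lower bounds.** Deciding whether one cloud is congruent to a *subset* of another is W[1]-hard (Cabello et al., 2008). This does not settle the case of a metric, whose vanishing is the tractable problem above. Recent bounds under translations concern exact Hausdorff distances (Angrick et al., 2026) and $(1+\varepsilon)$-approximate Chamfer distances (Halevi et al., 2026). Problem 1.1 needs hardness for large factors. We know of no earlier bound that forces a growing exponent for every constant factor for the distances studied here.

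**Parameterized gap problems** have been studied for list assignments (Guruswami et al., 2023), for the fraction of satisfied constraints (Guruswami et al., 2024; Bafna et al., 2025), and for decoding (Gupta et al., 2026). Our geometry leads to integer combinations of labels, whose terms can cancel. These are the *super-assignments* of Dinur et al. (2003), who proved a consistency lemma for combinations of low-degree polynomials. Theorem 4.4 is an analog for tensor codes, with redundancy only logarithmic in the number of terms.

**Borrowed tools** include subspace designs (Guruswami & Xing, 2013) and their connection with entropy (Brakensiek et al., 2025). The removal of inconsistent planes follows Ben-Sasson & Sudan (2006) and Viderman (2015). Checking equations by interpolation goes back to Babai et al. (1991), and its vector-valued use follows Guruswami et al. (2024). Encoding constraints by twisted copies of one object is in the spirit of Cai et al. (1992).

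## 3. Distances on clouds and label systems

We write $[L]=\{1,\dots,L\}$ and take logarithms to base 2.

**Definition 3.1** (distances RD and HD). *For $m$-point clouds $A,B\subset\mathbb R^n$, the* rigid distance *is*
$$\mathrm{RD}(A,B)=\min_{f,\beta}\max_{p\in A}|f(p)-\beta(p)|,$$
*where $f$ is a rigid motion and $\beta:A\to B$ is a bijection. Let $\mathrm{HD}(A,B)\le\mathrm{RD}(A,B)$ be the minimum over $f$ of the Hausdorff distance between $f(A)$ and $B$.*

The next definition restates Definitions D.2 and D.4 of the NDP paper, whose Lemma D.6 proves the metric axioms.

**Definition 3.2** (metric NBM). *Put the centers of mass of $A,B$ at the origin. A* base *of $A$ is a sequence $p=(p_1,\dots,p_{n-1})$ of distinct points of $A$. Set $p_0=0$. Let $R(p)$ and $R(A)$ be the largest norms in $p$ and $A$. Record*

- *the numbers $R(A)$, $R(p)$, and $|p_i-p_j|^2/R(p)$ for $0\le i,j<n$;*
- *for each $a\in A$ outside the base, the vector with entries $a\cdot p_i/R(A)$ for $1\le i<n$ and $\det(p_1,\dots,p_{n-1},a)/R(A)^{n-1}$.*

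*For bases $p$ of $A$ and $q$ of $B$, let $\mathrm{PRM}(p,q)$ be the maximum of the absolute differences of corresponding numbers and the bottleneck distance, in the max norm, between the collections of vectors.*

*A* nested matching *chooses a bijection for the first base points, then for each matched pair a bijection for the second base points, and so on. The value $\mathrm{NBM}(A,B)$ is the minimum, over nested matchings, of the largest $\mathrm{PRM}$ of matched bases.*

The NDP paper leaves open whether NBM satisfies 1.1(b) in $\mathbb R^3$. It does not, because of a known effect for thin sets (Alestalo et al., 2001). We therefore treat NBM separately from RD.

**Example 3.3** (thin rectangles). *Take $A=\{(\pm1,\pm t,0)\}$ and $B=\{(\pm1,\pm2t,0)\}$ for small $t>0$. Under the obvious bijection, all recorded quantities differ by $O(t^2)$, so $\mathrm{NBM}=O(t^2)$. The shortest inter-point distances are $2t$ and $4t$, so $\mathrm{RD}\ge t$.*

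A *$C$-approximation* of a distance $\Delta$ is a number in $[\Delta,C\Delta]$. All hard inputs below have rational coordinates of $O(\log m)$ bits.

A *measure* on a finite set means an integer-valued function, possibly with negative values. Its *image* under a map is obtained by summing over the fibers.

**Definition 3.4** (label system). *A* label system *is a simple graph without isolated vertices, whose vertices are called* variables. *Each variable $u$ has a finite set $\Sigma_u$ of labels. Each edge $e=\{u,v\}$ has maps $\Sigma_u\to Y_e\leftarrow\Sigma_v$. Two labels with the same image are* compatible.

*A* solution *chooses one label per variable so that all edges have compatible labels. A* signed solution of weight $r$ *consists of measures $\xi_u$ on $\Sigma_u$ such that*
$$\sum_{f\in\Sigma_u}\xi_u(f)=1,\qquad \sum_{f\in\Sigma_u}|\xi_u(f)|\le r,$$
*and $\xi_u,\xi_v$ have the same image on $Y_e$ for every edge $e=\{u,v\}$.*

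If some edge has no compatible pair, there is no solution. Our reductions reject such systems at once, so we exclude them.

**Theorem 3.5** (clouds from label systems). *Let $C\ge2$ be an integer and $r=800C$. Take a label system with $J$ variables and at most $\sigma\ge2$ labels per variable, and any $n>2J$. In time $(n\sigma^C)^{O(1)}$ one can construct $\delta>0$ and clouds $A,B\subset\mathbb Q^n$ of $m\le(n\sigma^C)^{O(1)}$ points such that, for each $\Delta\in\{\mathrm{RD},\mathrm{HD},\mathrm{NBM}\}$,*

***(a)** if there is a solution, then $\Delta(A,B)\le18\delta$;*

***(b)** if there is no signed solution of weight $r$, then $\Delta(A,B)>18C\delta$.*

Each variable occupies its own coordinate plane, and its label is encoded by an angle of rotation in that plane. An edge adds points but no dimensions.

## 4. Reconstruction of signed measures from planes

An unsolvable system can have signed solutions of small weight, because violations in different terms can cancel. This section gives a code that keeps the terms apart. Below, $H$ is Shannon entropy, and all vector spaces are finite-dimensional over a finite field $F$.

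**Definition 4.1** (separating maps). *Let $\ell\ge2$ and $\rho=1/(2000\log\ell)$. Linear maps $\varphi_1,\dots,\varphi_L:V\to U$ are* $\ell$-separating *if*
$$\frac1L\sum_{i=1}^L H\big((\varphi_i\otimes\mathrm{id})Z\big)\ge(1-\rho)H(Z)$$
*for every space $E$ and every random variable $Z\in V\otimes E$ with at most $\ell$ values.*

Appending coordinates to the maps preserves this property.

**Lemma 4.2** (existence of separating maps). *If $D=\dim V>\ell L$, there are $\ell$-separating maps with $\dim U=O(D\log\ell/L)$. They can be found in time $|F|^{\mathrm{poly}(D)}$.*

**Definition 4.3** (restrictions and consistency). *The cube $[L]^3$ has $3L$* planes *$P(d,i)=\{x:x_d=i\}$ in the* directions *$d=1,2,3$. The* restriction *$\theta|_P$ of a tensor $\theta\in V^{\otimes3}\otimes E$ to $P=P(d,i)$ is obtained by applying $\varphi_i$ to the $d$-th factor. It belongs to the* space of $P$, *in which that factor $V$ is replaced by $U$. Applying the maps to further factors gives restrictions to lines and* values *at points.*

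*Measures $\xi_P$ on the spaces of all planes are* consistent *if any two crossing planes give the same image on the space of their common line.*

**Theorem 4.4** (reconstruction). *Let the maps be $\ell$-separating for $\ell=4r$.*

***(a)** Let consistent measures $\xi_P$ have supports of size at most $r$ and of average size $\bar r$. Then they are the images of one measure $\nu$ on $V^{\otimes3}\otimes E$ with $|\operatorname{supp}\nu|\le2\bar r$.*

***(b)** Any non-empty set of at most $\ell$ tensors contains a tensor $\theta$ such that, on more than half of the planes in each direction, no other tensor of the set has the same restriction as $\theta$.*

By (b), a measure with at most $\ell$ support points is zero if its images on all planes are zero.

## 5. Lower bounds on time and distortion

The next two propositions are unconditional.

**Proposition 5.1** (label systems from formulas). *Let $L,r\ge2$ and $K=4rL$. A 3-SAT formula with $M\ge K^3$ clauses can be converted to a label system with $3L$ variables and at most*
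$$\sigma=2^{O(M\log^2K/L)}$$
*labels per variable, in time $2^{\mathrm{poly}(K)}(M\sigma)^{O(1)}$. A satisfiable formula gives a solution. An unsatisfiable formula gives no signed solution of weight $r$.*

**Proposition 5.2** (label systems from graphs). *Let $k\ge3$ and $r\ge2$. An $N$-vertex graph can be converted to a label system with $O(k^3\log r)$ variables. The time and the number of labels are at most $f(k,r)N^{O(1)}$ for a computable $f$. A graph with a $k$-clique gives a solution. Any other graph gives no signed solution of weight $r$.*

In both theorems below, $\Delta$ is any of RD, HD, NBM.

**Theorem 5.3** (time–distortion trade-off). *Assume SH, and let $\alpha,\gamma\ge0$. If an algorithm computes an $O(n^\gamma)$-approximation of $\Delta$ for all $n,m$ in time $2^{\mathrm{poly}(n)}m^{O(n^\alpha)}$, then $\alpha+\gamma\ge1$.*

Evaluating Definition 3.2 directly takes $m^{2n+O(1)}$ arithmetic operations. So for NBM and any constant factor, the threshold $\alpha=1$ is sharp.

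The next theorem allows the coefficient in the running time to grow faster than $2^{\mathrm{poly}(n)}$.

**Theorem 5.4** (fixed dimensions). ***(a)** For every constant $C\ge2$, computing a $C$-approximation of $\Delta$ is W[1]-hard with parameter $n$. Unless FPT $=$ W[1], it is impossible in time $f(n)m^{O(1)}$ for any computable $f$.*

***(b)** Assume CH. There is $c>0$ such that, for every fixed $n$ and $C\ge2$, a $C$-approximation of $\Delta$ in $\mathbb R^n$ in time $O(m^\tau)$ with $\tau\ge1$ requires*
$$\tau\ge\frac{c\,n^{1/3}}{C\,(\log C)^{1/3}}.$$

**Corollary 5.5** (all bi-continuous invariants). *Let $I,d$ satisfy 1.1(a,b), with $d$ scaled so that $\mu=1$. Under their respective hypotheses, Theorems 5.3 and 5.4 hold for computing $d(I(A),I(B))$ from $A,B$, with the distortion in place of the approximation factor.*

## 6. Discussion: conclusions and limitations

Under SH, consider algorithms whose running time has a coefficient $2^{\mathrm{poly}(n)}$. For no $\varepsilon>0$ can they lower the exponent of NBM to $O(n^{1-\varepsilon})$. Replacing NDP with any invariant of bounded distortion does not help. An exponent independent of $n$ is impossible even for distortion $O(n^{1-\varepsilon})$.

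The bounds describe growth with $n$ and give no useful estimate for $n=3$. They say nothing about distortions of order $n$ or larger, which the NDP paper permits. We do not prove that the line $\alpha+\gamma=1$ is attained for $\gamma>0$, or that the power $1/3$ in Theorem 5.4 is optimal. For randomized or real-RAM algorithms, the hypotheses must be assumed in the same model.

## References

Alestalo, P., Trotsenko, D., and Väisälä, J. Isometric approximation. *Israel J. Math.*, 125, 2001.

Angrick, S., Buchin, K., Gokaj, G., and Künnemann, M. Computing $L_\infty$ Hausdorff distances under translations: the interplay of dimensionality, symmetry and discreteness. arXiv:2603.08890, 2026.

Anonymous. Machine learning on rigid classes of Euclidean clouds of unordered points. Submission to ICML, n.d.

*A refutation of #ETH via ring CSPs, and its algorithmic consequences.* arXiv:2612.34699, 2026.

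Arvind, V. and Rattan, G. The parameterized complexity of geometric graph isomorphism. *Algorithmica*, 75, 2016.

Babai, L., Fortnow, L., Levin, L., and Szegedy, M. Checking computations in polylogarithmic time. *STOC*, 1991.

Bafna, M., Karthik C. S., and Minzer, D. Near optimal constant inapproximability under ETH for fundamental problems in parameterized complexity. *STOC*, 2025.

Ben-Sasson, E. and Sudan, M. Robust locally testable codes and products of codes. *Random Struct. Algorithms*, 28, 2006.

Brakensiek, J., Chen, Y., Dhar, M., and Zhang, Z. Combinatorial bounds for list recovery via discrete Brascamp–Lieb inequalities. arXiv:2510.13775, 2025.

Cabello, S., Giannopoulos, P., and Knauer, C. On the parameterized complexity of $d$-dimensional point set pattern matching. *Inf. Process. Lett.*, 105, 2008.

Cai, J.-Y., Fürer, M., and Immerman, N. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12, 1992.

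Dinur, I., Kindler, G., Raz, R., and Safra, S. Approximating CVP to within almost-polynomial factors is NP-hard. *Combinatorica*, 23, 2003.

Evdokimov, S. and Ponomarenko, I. On the geometric graph isomorphism problem. *J. Pure Appl. Algebra*, 117–118, 1997.

Gupta, R., Lin, B., and Zheng, X. Tight lower bound for approximating parametrized maximum likelihood decoding under ETH. arXiv:2605.08797, 2026.

Guruswami, V., Lin, B., Ren, X., Sun, Y., and Wu, K. Almost optimal time lower bound for approximating parameterized clique, CSP, and more, under ETH. arXiv:2404.08870, 2024.

Guruswami, V., Ren, X., and Sandeep, S. Baby PIH: parameterized inapproximability of Min CSP. arXiv:2310.16344, 2023.

Guruswami, V. and Xing, C. List decoding Reed–Solomon, algebraic-geometric, and Gabidulin subcodes up to the Singleton bound. *STOC*, 2013.

Halevi, G., Zhang, D., and Zhang, J. Approximate algorithms for Chamfer distance under translation. arXiv:2605.25280, 2026.

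Molter, H. Running-time lower bounds under FPT $\ne$ W[1]. arXiv:2611.26080, 2026.

Stearns, R. E. and Hunt, H. B. Power indices and easier hard problems. *Math. Systems Theory*, 23, 1990.

Viderman, M. A combination of testability and decodability by tensor products. *Random Struct. Algorithms*, 46, 2015.

## A. Proofs for section 3

**Lemma A.1** (NBM of flat clouds). *Let $n\ge3$. Let clouds $A,B$ centered at the origin lie in a hyperplane. If a bijection $A\to B$ moves every point by at most $\varepsilon$, then $\mathrm{NBM}(A,B)\le12\varepsilon$.*

***Proof of Lemma A.1.*** The bijection induces a nested matching. Take matched bases $p,q$. All determinants vanish, and corresponding radii differ by at most $\varepsilon$. Assuming $R(p)\ge R(q)$ by symmetry,
$$\left|\frac{|p_i-p_j|^2}{R(p)}-\frac{|q_i-q_j|^2}{R(q)}\right|\le\frac{2\varepsilon\cdot4R(p)}{R(p)}+\frac{4R(q)^2\varepsilon}{R(p)R(q)}\le12\varepsilon.$$
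Similarly, if $R(A)\ge R(B)$, the normalized scalar products differ by at most $2\varepsilon+\varepsilon R(B)/R(A)\le3\varepsilon$. □

***Proof of Theorem 3.5.*** **Labels as residues.** Choose $\sigma$ positive integers so that no non-trivial integer combination of them vanishes if the absolute values of its coefficients sum to at most $2r$. When they are chosen greedily, at most $2r(2\sigma+1)^{2r}$ values are forbidden at each step. So all of them can be at most $X=2r(2\sigma+1)^{2r}+1$.

Set $Q=2rX+n$. No such combination vanishes modulo $Q$ either. Identify each $\Sigma_u$ with a subset of these residues.

For an edge $e=\{u,v\}$ with $u<v$, let $S_e\subset\mathbb Z_Q^2$ be the set of compatible pairs, and fix $s_e\in S_e$. Put $T=400C$. For $x\in\mathbb Z_Q^2$, let $h_e(x)$ be the least number of elements of $S_e-S_e$ with sum $x$. If this number exceeds $T$ or does not exist, put $h_e(x)=T$. Then $h_e(0)=0$ and
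$$|h_e(x+y)-h_e(x)|\le1\quad\text{for } y\in S_e-S_e. \tag{1}$$

**The clouds.** Set
$$\delta=\frac1{100TQ^2},\qquad \varepsilon=20C\delta=\frac{T\delta}{20}=\frac1{2000Q^2}.$$
Identify the first $2J$ coordinates of $\mathbb R^n$ with $\mathbb C^J$. For $x\in\mathbb Z_{2Q}$, let $z_u(x)$ have $u$-th coordinate $\exp(\pi\sqrt{-1}\,x/Q)$ and all others zero. Put $R_u=2+u/J$.

Both clouds contain the $J$ regular polygons $\{R_uz_u(x):x\in\mathbb Z_{2Q}\}$. For each edge $e=\{u,v\}$ and each $(x,y)\in\mathbb Z_{2Q}^2$, add the *edge points*
$$\big(1+\delta h_e(x,y)\big)\big(z_u(x)+z_v(y)\big)\ \text{ to }A,$$
$$\big(1+\delta h_e((x,y)-s_e)\big)\big(z_u(x)+z_v(y)\big)\ \text{ to }B.$$
The arguments of $h_e$ are reduced modulo $Q$, so both clouds are symmetric about the origin. They lie in a hyperplane and have radius 3. All edge points have norm below $3/2$.

We have $Q\le m\le Q^{O(1)}$, and breadth-first search computes $h_e$ in time $Q^{O(1)}$. The coordinates will be rounded at the end.

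**A solution gives a small distance.** Let $(t_u)$ be a solution, with the residues represented by integers. Rotate the $u$-th complex coordinate through $\pi t_u/Q$. Every polygon is preserved.

Match the edge point of $A$ with index $(x,y)$ to the edge point of $B$ with index $(x+t_u,y+t_v)$. Since $(t_u,t_v)-s_e\in S_e-S_e$, inequality (1) bounds their distance after the rotation by $\sqrt2\delta$. With Lemma A.1, all three distances are at most $12\sqrt2\delta<17\delta$.

**A small distance preserves scalar products.** Assume $\Delta(A,B)\le\varepsilon$. The cloud $A$ contains $p_u=R_uz_u(0)$ and $a_e=z_u(0)+z_v(0)$, and $a_e\cdot p_u=R_u$ for $u\in e$. We claim that there are points $q_u,q_e\in B$ with
$$\big||q_u|^2-R_u^2\big|\le36\varepsilon,\qquad |q_e\cdot q_u-R_u|\le36\varepsilon\quad(u\in e). \tag{2}$$

*Case* RD *or* HD. There is a map $\beta:A\to B$ that changes distances by at most $2\varepsilon$, hence squared distances by at most $24\varepsilon$. The points $\beta(\pm p_J)$ are at distance at least $6-2\varepsilon$, so both belong to the polygon of radius 3. Its non-opposite vertices are at distance at most
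$$6\cos\frac{\pi}{2Q}\le6-\frac3{Q^2}<6-2\varepsilon.$$
Thus $\beta(-p_J)=-\beta(p_J)$.

The identity $2|a|^2=|a-p_J|^2+|a+p_J|^2-18$ and its analog for $\beta(p_J)$ show that $\beta$ changes squared norms by at most $24\varepsilon$. So it changes scalar products by at most $36\varepsilon$. Take $q_u=\beta(p_u)$ and $q_e=\beta(a_e)$.

*Case* NBM. Extend $p_1,\dots,p_J$ to a base $p$ by other polygon vertices. An optimal nested matching gives a base $q$ of $B$ with $\mathrm{PRM}(p,q)\le\varepsilon$. Since $R(p)=3$ and no norm in $B$ lies in $[3-\varepsilon,3)$, we get $R(q)=3$.

The recorded squared distances to the origin give $\big||q_u|^2-R_u^2\big|\le3\varepsilon$. The bottleneck matching of the recorded vectors gives a partner $q_e$ of $a_e$ with $|q_e\cdot q_u-R_u|\le3\varepsilon$. This proves (2).

**From (2) to a signed solution.** The norm of $q_u$ differs from $R_u$ by at most $18\varepsilon<\min\{1/J,1/2\}$. Hence $q_u=R_uz_u(t_u)$ for some $t_u\in\mathbb Z_{2Q}$, and
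$$|q_e\cdot z_u(t_u)-1|\le18\varepsilon\quad(u\in e).$$
So $q_e$ has non-zero components at both ends of $e=\{u,v\}$. It is therefore an edge point of $e$, say with index $(x,y)$. Put $h=h_e((x,y)-s_e)$. If $x\ne t_u$, then
$$q_e\cdot z_u(t_u)=(1+\delta h)\cos\frac{\pi(x-t_u)}Q\le(1+20\varepsilon)\Big(1-\frac2{Q^2}\Big)<1-18\varepsilon,$$
a contradiction. Thus $x=t_u$, and likewise $y=t_v$. Then $\delta h\le18\varepsilon<\delta T$, so $h<T$.

Modulo $Q$, the pair $(t_u,t_v)$ is therefore $s_e$ plus fewer than $T$ differences of elements of $S_e$. The coefficients form a measure on $S_e$ with total mass 1 and with sum of absolute values at most $2T=r$. Its marginals $\xi_{e,u},\xi_{e,v}$ have the same image on $Y_e$, because all pairs in $S_e$ are compatible.

For every edge $e$ at $u$, we have $\sum_f\xi_{e,u}(f)f\equiv t_u\pmod Q$. By the choice of the residues, $\xi_{e,u}$ does not depend on $e$. These measures form a signed solution of weight $r$. So without such a solution, $\Delta(A,B)>20C\delta$.

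**Rounding.** Move each point by at most $\delta/48$ to a point with rational coordinates of $O(\log m)$ bits, keeping the last coordinate zero. After centering, points have moved by at most $\delta/24$. By Lemma A.1, each cloud moves by at most $\delta/2$ in NBM, and the same bound holds for RD and HD. By the triangle inequality, $\Delta(A,B)$ changes by at most $\delta$. This gives (a) and (b). □

## B. Proofs for section 4

We use the discrete entropic Brascamp–Lieb inequality. It is stated and proved as Theorem 1.8 of Brakensiek et al. (2025), who attribute it to Christ, Demmel, Knight, Scanlon and Yelick, and to Carlen and Cordero-Erausquin.

*Let $\varphi_i$ be linear maps on a finite-dimensional space $W_0$ over a finite field, and let $s_i\ge0$. If $\dim W\le\sum s_i\dim\varphi_i(W)$ for all subspaces $W\subset W_0$, then $H(Z)\le\sum s_iH(\varphi_iZ)$ for all random variables $Z\in W_0$.*

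***Proof of Lemma 4.2.*** Take independent uniformly random linear maps to a space $U$ of dimension $\lceil2D/(\rho L)\rceil$. We want
$$\sum_i\dim(W\cap\ker\varphi_i)\le\rho L\dim W\quad\text{whenever }\dim W\le\ell. \tag{3}$$
There are at most $|F|^{Dj}$ subspaces $W$ of dimension $j$. Each has at most $|F|^{j^2L}$ tuples of subspaces $W_1,\dots,W_L$. If $\sum\dim W_i>\rho Lj$, the probability that every $\varphi_i$ vanishes on $W_i$ is at most $|F|^{-2Dj}$. So (3) fails with probability at most
$$\sum_{j=1}^{\ell}|F|^{-j(D-jL)}\le\sum_{j=1}^{\ell}2^{-j}<1.$$
Exhaustive search finds maps satisfying (3) in the stated time.

For $E=F$, apply the Brascamp–Lieb inequality with $s_i=1/((1-\rho)L)$ to the span of the values of $Z$. For general $E$, write $Z=(Z_1,Z_2,\dots)$ with $Z_j\in V$. The chain rule gives
$$H((\varphi_i\otimes\mathrm{id})Z)\ge\sum_jH(\varphi_iZ_j\mid Z_1,\dots,Z_{j-1}).$$
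Average over $i$ and apply the case $E=F$ to each conditional distribution. □

We need two simple facts.

**Distance.** Distinct elements of $V\otimes E$ have equal images for at most $\rho L$ indices $i$. This is Definition 4.1 for $Z$ uniform on the two elements.

**Isolation.** Let $Z$ be uniform on a finite set and let $\psi$ be a map on this set. The fraction of elements that share their image with another element is at most $H(Z\mid\psi Z)=H(Z)-H(\psi Z)$.

**Lemma B.1** (one global term). *Let the maps be $\ell$-separating. Let consistent measures $\xi_P$, not all zero, have supports of size at most $\ell$. Then there are a tensor $\theta$ and an integer $c\ne0$ such that $\xi_P(\theta|_P)=c$ for at least $3/4$ of the planes.*

***Proof of Lemma B.1.*** **Regular bundles.** A *flag* is a triple $(P,f,x)$ with $f\in\operatorname{supp}\xi_P$ and $x\in P$. We call $f$ its label. The flag is *isolated* if no other element of $\operatorname{supp}\xi_P$ has the same value as $f$ at $x$.

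Apply Definition 4.1 to the two factors $V$ in the space of $P$. For the uniform distribution on the support, the value at a random point loses at most $2\rho\log\ell$ bits on average. So the fraction of non-isolated flags is at most $\eta=1/1000$.

A *bundle* consists of all flags with a given point and a given value. It is *regular* if it has exactly one flag on each of the three planes through that point. By consistency, these planes give the same image measure at the point. Hence the three labels of a regular bundle have equal masses.

If a bundle has an isolated flag, the image measure is non-zero at its value, so all three planes have flags in the bundle. If this bundle is not regular, it has at most two isolated flags and at least two non-isolated ones. Therefore at most a fraction $2\eta$ of all flags lie in non-regular bundles.

We also have the following property.

(∗) *Any two labels of a regular bundle agree on the common line of their planes.*

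Indeed, the first label is isolated at the point, so its restriction has non-zero mass in the image measure on the line. By consistency, some label in the support on the second plane has the same restriction. It has the same value at the point, so it is the label in the bundle.

**One label on every plane.** Choose a regular bundle uniformly at random. Let $x$ be its point, $f_1,f_2,f_3$ its labels in the three directions, and $c$ their common mass. For $y\in[L]^3$ and $S\subset\{1,2,3\}$, let $x^S$ be $x$ with the coordinates in $S$ replaced by those of $y$.

By (∗), the two labels $f_{d'}$ with $d'\ne d$ belong to one bundle at $x^{\{d\}}$. This bundle depends on $y$ only through $y_d$. If it is regular, let $g_P$ be its label on $P=P(d,y_d)$, so $\xi_P(g_P)=c$. Otherwise call $P$ *failed* and put $g_P=0$.

Call $y$ *good* if no plane through $y$ failed and their three labels $g_P$ have the same value at $y$. Other points are *bad*.

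For each of the six sets $S$ of size 1 or 2, fix $d\notin S$ and consider the flag of $f_d$ at $x^S$. If all six flags lie in regular bundles, then $y$ is good. Indeed, no plane through $y$ failed. By (∗), the labels on $P(1,y_1)$ and $P(2,y_2)$ both agree with $f_3$ at $x^{\{1,2\}}$. They lie in one regular bundle there, so they agree at $y$ by (∗). The other two pairs are symmetric.

Let $\Phi$ be the number of flags. There are at least $(1-2\eta)\Phi/3$ regular bundles. So the flag of $f_d$ at $x$ equals any given flag with probability at most $3/((1-2\eta)\Phi)$. Replacing some coordinates inside its plane by uniform ones preserves this bound. Thus a uniform $y$ is bad with probability at most
$$6\cdot2\eta\Phi\cdot\frac3{(1-2\eta)\Phi}<\frac1{16}.$$
Fix an initial bundle for which less than $1/16$ of all points are bad.

**Removing inconsistent planes.** Call a plane *light* if less than $1/4$ of its points are bad. At least $3/4$ of the planes in each direction are light, and no light plane failed.

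Suppose that the labels of two crossing light planes differ on their common line. By the distance property, they differ at $(1-\rho)L$ or more points of that line. At each such point, the label of the third plane differs from at least one of them.

So one of the two labels disagrees with the labels of at least $(1-\rho)L/2$ parallel planes. Each disagreement gives at least $(1-\rho)L$ bad points on the corresponding line. That light plane then has at least $(1-\rho)^2L^2/2>L^2/4$ bad points, a contradiction.

**Gluing.** Let $I_d$ index the light planes in direction $d$. The map $\Psi_d=(\varphi_i)_{i\in I_d}:V\to U^{I_d}$ is injective by the distance property. The common restrictions of light labels in directions 1 and 2 form an element of
$$(U^{I_1}\otimes\Psi_2V\otimes V\otimes E)\cap(\Psi_1V\otimes U^{I_2}\otimes V\otimes E)=\Psi_1V\otimes\Psi_2V\otimes V\otimes E.$$
This element is the image of a tensor $\theta$.

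On a light plane $P$ in direction 1 or 2, the elements $g_P$ and $\theta|_P$ agree on more than $\rho L$ parallel lines, so they are equal. The same argument then applies to light planes in direction 3. Hence $\xi_P(\theta|_P)=c$ on every light plane. □

***Proof of Theorem 4.4.*** **(a)** While some measure is non-zero, apply Lemma B.1 and subtract the mass $c$ at $\theta|_P$ from every $\xi_P$. Consistency is preserved.

At least $3/4$ of the supports lose one element, and the others gain at most one. The average size drops by at least $1/2$, so there are at most $2\bar r$ steps. All supports keep size at most $r+2\bar r\le\ell$, so the lemma applies at every step. Let $\nu$ be the sum of the masses $c$ placed at the tensors $\theta$.

**(b)** Take $\theta$ uniformly from the set. By the isolation property, in each direction the expected fraction of planes on which $\theta$ shares its restriction is at most $\rho\log\ell=1/2000$. For some $\theta$, the sum of the three fractions is at most $3/2000<1/2$. □

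## C. Proofs for section 5

***Proof of Proposition 5.1.*** **Equations on slices.** Replace the occurrences of each Boolean variable by new variables joined in a cycle of implications. This multiplies $M$ by at most 4, and every variable now occurs in at most three clauses. Let $F$ be a prime field with $8K\le|F|\le16K$.

Split the clauses into $K$ groups of size at most $\lceil M/K\rceil$. A variable shares a group with fewer than $9\lceil M/K\rceil$ other variables. Put
$$w=\big\lceil9\lceil M/K\rceil/K^2\big\rceil,\qquad s=K^2w,$$
so $K^3w=O(M)$. Greedily color the variables by the $s$ elements of $[K]^2\times[w]$ so that variables sharing a group have different colors.

Consider arrays $a\in(F^K)^{\otimes3}\otimes F^w$. The entry $a(i,j,j',t)$ represents the variable of color $(j,j',t)$ in group $i$, if there is one. Impose two kinds of equations.

1. For each clause in group $i$, take the entry of each literal minus the value in $\{0,1\}$ that satisfies the literal. Require the product of these differences to vanish.
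2. Require the entries representing the same variable to be equal.

These equations are solvable exactly when the formula is satisfiable: from a solution, declare a variable true if its entries equal 1.

Each equation of the first kind lies in a slice $a(i,\cdot,\cdot,\cdot)$. Each equation of the second kind lies in a slice $a(\cdot,j,\cdot,\cdot)$. Every slice has $s$ entries and needs at most $s$ equations, all of degree at most 3.

**Tests.** For either kind, write the slices as $a_1,\dots,a_K\in F^s$ and the equations as $G_i(a_i)=0$, where $G_i:F^s\to F^s$. Let $\omega_1,\dots,\omega_K$ be the Lagrange polynomials for the nodes $1,\dots,K\in F$. The vector polynomial
$$\Gamma(X)=\sum_i\omega_i(X)\,G_i\Big(\sum_j\omega_j(X)a_j\Big)$$
has degree less than $4K$ and satisfies $\Gamma(i)=G_i(a_i)$.

Let $\mathcal P$ be the space of polynomials of degree less than $4K$ that vanish at $1,\dots,K$. For $h\in\mathcal P^s$, the *test at* $X\in[8K]\subset F$ is the equality $\Gamma(X)=h(X)$.

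If the equations hold, then $h=\Gamma$ passes all tests. If some $h$ passes more than $4K$ tests, then $\Gamma=h$, so the equations hold.

Put $V=F^K\oplus\mathcal P$, of dimension $4K$. The test at $X$ depends on $(a,h)\in V\otimes F^s$ only through two linear functionals on $V$, which give $\sum_j\omega_j(X)a_j$ and $h(X)$.

**The label system.** Take $4r$-separating maps $\varphi_1,\dots,\varphi_L$ on $V$ from Lemma 4.2. Split $[8K]$ into $L$ equal blocks. Append to $\varphi_i$ the two functionals for every $X$ in block $i$. We still have $\dim U=O(K\log r/L)$.

Take $\theta\in V^{\otimes3}\otimes F^w$. Projecting its second and third factors to $F^K$ gives a pair $(a,h^1)$ for the first kind of slices. Projecting its first and third factors gives a pair $(a,h^2)$ for the second kind, with the same array $a$. Every triple $(a,h^1,h^2)$ arises in this way.

For $d=1,2$, the tests of kind $d$ in block $i$ can be read from the restriction to $P(d,i)$. They are thus conditions on the space of this plane.

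The variables of the label system are the $3L$ planes. In directions 1 and 2, the labels are the elements of the plane's space that pass its tests. In direction 3, all elements are labels. Crossing planes are joined by an edge, whose maps are the restrictions to the common line. The size $\sigma$ of the space of a plane satisfies
$$\log\sigma=(\dim U)(4K)^2w\log|F|=O(M\log^2K/L).$$
Enumerating the labels and compatible pairs gives the stated time.

**Correctness.** A satisfying assignment gives a tensor that passes all tests, and its restrictions form a solution.

Conversely, take a signed solution of weight $r$. By Theorem 4.4(a), it consists of the images of a non-zero measure $\nu$ with at most $2r$ support points. Choose $\theta\in\operatorname{supp}\nu$ by Theorem 4.4(b).

On more than half of the planes in each direction, $\xi_P(\theta|_P)=\nu(\theta)\ne0$, so $\theta|_P$ is a label. Hence $\theta$ passes more than $4K$ tests of each kind. Its array $a$ solves all the equations, and the formula is satisfiable. □

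***Proof of Proposition 5.2.*** Put $F=\mathbb F_2$, $\ell=4r$, $L=k\lceil\log\ell\rceil$, and $D=\dim V=\ell L+1$. Take the maps from Lemma 4.2.

Identify the graph vertices with distinct elements of $V^{\otimes3}\otimes F^w$, where $w=\lceil(\log N)/D^3\rceil$. A $k$-tuple of vertices is then a tensor $\theta=(\theta_1,\dots,\theta_k)\in V^{\otimes3}\otimes F^{kw}$. The space of a plane has dimension
$$(\dim U)D^2kw=O(D^3w)=O(\log N+D^3).$$

There is a variable $(e,P)$ for each pair $e=\{i<j\}\subset[k]$ and each plane $P$. Its labels are the pairs $(b,f)$ such that

- $b$ is an ordered pair of adjacent graph vertices;
- $f$ belongs to the space of $P$, and $(f_i,f_j)=b|_P$.

For crossing planes $P,P'$, join $(e,P)$ to $(e,P')$ and compare both $b$ and the restriction of $f$ to the common line. For $e\ne e'$, join $(e,P)$ to $(e',P)$ and compare $f$. The sizes and the time are as stated. A clique gives a solution by restriction.

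Now take a signed solution of weight $r$. For fixed $e$ and $b$, the measures $\xi_{e,P}(b,\cdot)$ are consistent. Delete the components $i,j$, which are determined by $b$. Apply Theorem 4.4(a), and reinsert $b$. This gives a measure $\nu_{e,b}$ with images $\xi_{e,P}(b,\cdot)$, supported on tensors with $(\theta_i,\theta_j)=b$.

The sum $\nu_e=\sum_b\nu_{e,b}$ has total mass 1, and
$$|\operatorname{supp}\nu_e|\le\frac2{3L}\sum_P\sum_b|\operatorname{supp}\xi_{e,P}(b,\cdot)|\le2r.$$
The edges of the second type show that the images of $\nu_e$ on the planes do not depend on $e$. Each difference $\nu_e-\nu_{e'}$ has at most $4r=\ell$ support points, so it is zero by Theorem 4.4(b).

Take any tensor in the common support of the $\nu_e$. Its components are pairwise adjacent graph vertices, so they form a $k$-clique. □

***Proof of Theorem 5.3.*** Suppose $\alpha+\gamma<1$. After a slight increase, we may assume that both numbers are rational. For a formula with $M$ clauses, put $L=\lceil M^\kappa\rceil$ and $n=6L+1$, where $\kappa>0$ is a small rational constant chosen below.

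Let the integer $C=O(n^\gamma)$, $C\ge2$, bound the approximation factor. Put $r=800C$, so $K=4rL=O(L^2)$. If $\kappa<1/6$, then $M\ge K^3$ for all large $M$.

Proposition 5.1 and Theorem 3.5 produce clouds with
$$\log m=O(\log n+C\log\sigma)=O(ML^{\gamma-1}\log^2L).$$
The formula is satisfiable exactly when the algorithm returns at most $18C\delta$. The logarithm of the total time is at most
$$\mathrm{poly}(L)+O(ML^{\alpha+\gamma-1}\log^2L),$$
where the polynomial does not depend on $\kappa$.

Choose $\kappa$ so that the first term is $O(\sqrt M)$. The second term is $O(M^{1-\kappa(1-\alpha-\gamma)}\log^2M)$. This contradicts SH. □

***Proof of Theorem 5.4.*** We may round $C$ up to an integer. Apply Proposition 5.2 with $r=800C$, followed by Theorem 3.5.

There are absolute constants $c_1,c_2$ with the following property. For every $n\ge c_1k^3\log C$, detecting a $k$-clique reduces to one $C$-approximation of $\Delta$ in $\mathbb R^n$. Both $m$ and the reduction time are at most $f(k,C,n)N^{c_2C}$ for a computable $f$.

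**(a)** For constant $C$, take $n=\lceil c_1k^3\log C\rceil$. This is a fixed-parameter reduction from the W[1]-complete Clique problem.

**(b)** Take $k=\lfloor(n/(c_1\log C))^{1/3}\rfloor$. If $k\ge3$ is large enough for CH to apply, the algorithm detects $k$-cliques in time $O(N^{c_2C\tau})$, so $\tau>ak/(c_2C)$. For the finitely many smaller values of $k$, the claim follows from $\tau\ge1$ after decreasing $c$. □

***Proof of Corollary 5.5.*** Invariance and condition 1.1(a) give $d(I(A),I(B))\le\lambda\,\mathrm{RD}(A,B)$. Condition 1.1(b) with $\mu=1$ gives $\mathrm{RD}(A,B)\le d(I(A),I(B))$. So $d(I(A),I(B))$ is a $\lambda$-approximation of RD, and Theorems 5.3 and 5.4 apply. □
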